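# The rational logit dynamic in rank-order competitions: a one-half rule, an instability threshold, and recurrent escalation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rational logit dynamic, whose softmax is built from the $\kappa$-exponential function, has been calibrated to a fishing competition on the assumption that it settles at a stationary state. We ask whether it does so when the utility is a rank-dependent award minus a cost of effort. The stationary state is unique. It is locally exponentially stable whenever the awarded fraction $\alpha$ of the participants is at most $1/2$, and this bound cannot be raised. We then take the linear award and the cost $ax^2$ of the fishing model, without its pairwise interaction term. The classical logit dynamic converges in this game. For every $\kappa\in(0,1]$ and small noise, however, the stationary state is stable if $\alpha<(1+a)/2$ and unstable if $\alpha>(1+a)/2$. If moreover $a<1/2$ and $\alpha$ is close to 1, then the solution starting from the uniform distribution escalates to almost maximal effort and partly falls back, infinitely often. As the noise vanishes, its long-run average concentrates at the maximal effort, although the stationary state tends to a mixed Nash equilibrium.

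## 1 Introduction

### 1.1 Research Background

An evolutionary model is usually compared with data through its stationary state, which makes sense only if that state attracts solutions. The classical logit dynamic is known to converge in potential games and in negative semidefinite games [1,2]. The proofs rely on its interpretation as a best response perturbed by entropy.

Yoshioka, Tsujimura, and Yoshioka [3] introduced the rational logit dynamic for a probability measure $\mu$ on $\Omega=[0,1]$:

$$\frac{\mathrm d\mu(t,A)}{\mathrm dt}=\frac{\int_Ae_\kappa(\eta^{-1}U(x;\mu))\,\mathrm dx}{\int_\Omega e_\kappa(\eta^{-1}U(x;\mu))\,\mathrm dx}-\mu(t,A),\qquad e_\kappa(z)=\left(\kappa z+\sqrt{\kappa^2z^2+1}\right)^{1/\kappa}.\tag{1}$$

Here, $U$ is the utility, $\eta>0$ is the noise intensity, $\kappa\in[0,1]$, and $e_0=\exp$. They proved well-posedness and, for positive utilities, a vanishing-noise limit on bounded time intervals. They then modeled a fishing competition in which the upper fraction $\alpha$ of the participants is awarded, and fitted a numerically computed stationary state to catch data. A non-exponential logit function is known to change the stationary states [3,4]. Its effect on their stability in a competition has, to our knowledge, not been studied.

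For the exponential logit function, uniqueness of equilibrium under rank-dependent payoffs goes back to Anderson et al. [5], and Bayraktar and Zhang [6] solve a fixed-point equation of the same form explicitly. The closest dynamic results concern price dispersion. Hopkins and Seymour [7] studied the stability of dispersed equilibria under learning. Lahkar [8] proved instability, and in a special case a limit cycle, with finitely many prices. With a continuum of prices, Lahkar and Riedel [9] inferred instability of the logit equilibrium from finite approximations. Price cycles have been observed in experiments [10], and Benaïm et al. [11] showed that the time average of a learning cycle is often close to the unstable equilibrium. In these models, cycling already occurs under the classical dynamics.

### 1.2 Objectives and Contributions

Our question is how many participants an organizer can award before the dynamic (1) ceases to settle. We obtain three answers for utilities of the form "award minus cost."

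First, $\alpha\le1/2$ guarantees local exponential stability for all $\kappa$ and $\eta$, every continuous cost, and every nondecreasing, continuous, piecewise smooth award (**Proposition 2**).

Second, for the award and cost of [3], the small-noise stability threshold is $\alpha=(1+a)/2$, where $a$ is the cost coefficient (**Proposition 3**). The threshold is the same for all $\kappa\in(0,1]$, and there is none for $\kappa=0$. The instability is therefore caused by the rational logit function.

Third, for $\kappa>0$, $a<1/2$, $\alpha$ near 1, and small noise, we follow solutions for all time and prove that oscillations of order one recur forever (**Proposition 4**). Their time average is far from the stationary state. This is our main result.

The utility in [3] also contains a pairwise interaction term. We omit it, apart from a perturbation remark, so the parameter values fitted there are not covered.

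**Section 2** treats general awards and costs, **Section 3** treats the fishing competition, and **Section 4** concludes. The longer proofs are in the **Appendix**.

## 2 Formulation and Analysis

### 2.1 Rational Logit Dynamic in a Competition

All states $\mu$ are assumed to have a density $f$. We write $F(x)=\mu([0,x])$ for the rank of the effort $x$, and $\|\cdot\|$ for the variational norm. Fix $\alpha\in(0,1)$ and put $\beta=1-\alpha$. The utility is

$$U(x;\mu)=g(F(x))-k(x).\tag{2}$$

The cost $k$ is continuous. The award $g:[0,1]\to\mathbb R$ is continuous, nondecreasing, piecewise $C^1$, and constant on $[0,\beta]$. We extend $g$ to $\mathbb R$ by constants. With $w(x,r)=e_\kappa(\eta^{-1}(g(r)-k(x)))$, the dynamic becomes

$$\partial_tF=G-F,\qquad G(t,x)=\frac1{Z(t)}\int_0^xw\,\mathrm dx',\qquad Z(t)=\int_0^1w\,\mathrm dx,\tag{3}$$

where $w$ without arguments means $w(x,F(t,x))$. The function $w(x,r)$ is Lipschitz continuous in $r$ and lies between two positive constants. The equation for $f$ therefore has a globally Lipschitz right-hand side in $L^1$ and in $L^\infty$, and is well-posed without any regularization of the rank.

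Let $Z_0=\int_0^1w(x,0)\,\mathrm dx$, and let $\nu(\mathrm dx)=Z_0^{-1}w(x,0)\,\mathrm dx$ be the distribution of efforts that would be chosen if rank were not rewarded. Since $w\ge w(\cdot,0)$, we have $Z\ge Z_0$ and

$$\mu(t)\ge n(t)\,\nu,\qquad n(t)=\int_0^te^{-(t-s)}\theta(s)\,\mathrm ds,\qquad\theta=Z_0/Z.\tag{4}$$

### 2.2 Stationary State

Let $\mathfrak D$ be the set of probability densities that are essentially bounded and bounded away from zero, with the $L^\infty$ topology. We use the following terms for a stationary state $\mu_*$.

- It is *stable* if, for each $r\in(0,1)$, there is $C$ such that $\|\mu(t)-\mu_*\|\le Ce^{-rt}\|\mu(0)-\mu_*\|$ whenever $\|\mu(0)-\mu_*\|$ is small enough.
- It is *unstable* if the initial densities whose solutions converge, even weakly, form a meagre subset of $\mathfrak D$.

***Proposition 1***

*The dynamic (3) has exactly one stationary state $\mu_*$. Let $F_*$ be its distribution function, and set*

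$$\sigma=\sqrt{\eta^2+\kappa^2U(\cdot\,;\mu_*)^2},\qquad H(x)=\int_0^x\frac{g'(F_*)}{\sigma}\,\mathrm d\mu_*,\qquad E(s)=\int_\Omega e^{-sH}\,\mathrm d\mu_*\quad(s\in\mathbb C).\tag{5}$$

*If $E$ has no zero with $\operatorname{Re}s>0$, then $\mu_*$ is stable. If $E$ has a zero with $\operatorname{Re}s>|s|^2$, then $\mu_*$ is unstable.*

The proof is in the **Appendix**. Its uniqueness part is a comparison argument in the spirit of [5].

### 2.3 The One-half Rule

***Proposition 2***

*(a) If $\alpha\le1/2$, then $\mu_*$ is stable for every $\kappa\in[0,1]$, every $\eta>0$, and every utility (2).*

*(b) If $\alpha<1/2$, then every solution satisfies (4) with $\liminf_{t\to\infty}n(t)\ge(1-2\alpha)/(2-2\alpha)$.*

*Proof.* (a) We have $H\ge0$, and $H=0$ on a set of $\mu_*$-measure $\beta$. For $\operatorname{Re}s>0$ we have $\operatorname{Re}e^{-sH}>-1$. Hence $\operatorname{Re}E(s)>\beta-\alpha\ge0$.

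(b) Write $\{F>\beta\}=(q,1]$, and set

$$Z_+=\int_q^1w\,\mathrm dx,\qquad P=\int_q^1\int_\beta^{F}w(x,r)\,\mathrm dr\,\mathrm dx.$$

The function $P$ is Lipschitz continuous in time, and $P'=\int_q^1w\,(G-F)\,\mathrm dx$ almost everywhere. Using $w\,\mathrm dx=Z\,\mathrm dG$, $ZG(q)\le Z_0$, and the monotonicity of $w(x,\cdot)$, we get

$$\int_q^1wG\,\mathrm dx=Z_+\frac{1+G(q)}2\le\frac{Z_++Z_0}2,\qquad\int_q^1wF\,\mathrm dx\ge\beta Z_++P.$$

Thus $P'+P+(\beta-\frac12)Z_+\le Z_0/2$. Since $P\ge0$ and $Z\le Z_0+Z_+$,

$$\limsup_{t\to\infty}\int_0^te^{-(t-s)}\theta(s)^{-1}\,\mathrm ds\le1+\frac1{2\beta-1}=\frac{2-2\alpha}{1-2\alpha}.$$

The Cauchy–Schwarz inequality gives the claim. □

Part (b) is a global statement. However large the awards are, a definite share of the population eventually behaves as if there were none. The number $1/2$ enters through $\int G\,\mathrm dG=1/2$: participants who revise their efforts at the same moment beat each other half of the time.

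## 3 Application

With the award coefficient normalized to 1, as in [3], the utility of the fishing competition is

$$U(x;\mu)=(F(x)-\beta)_+-ax^2+b\int_\Omega|x-y|^\ell\mu(\mathrm dy).\tag{6}$$

We assume $a>0$ and $b=0$, so that (6) has the form (2). Put $x_*=\min\{1,\sqrt{\alpha/a}\}$ and

$$\mu_{\mathrm N}=\beta\delta_0+2ax\,\mathbb I_{(0,x_*)}(x)\,\mathrm dx+(\alpha-a)_+\delta_1.\tag{7}$$

If ties count as losses, then against $\mu_{\mathrm N}$ every effort in $[0,x_*]$ earns zero and no effort earns more. Thus $\mu_{\mathrm N}$ is a Nash equilibrium.

***Proposition 3***

*Consider (6) with $a>0$ and $b=0$.*

*(a) If $\kappa=0$, then for all $\alpha$ and $\eta$, every solution starting in $\mathfrak D$ converges to $\mu_*$.*

*(b) If $\kappa\in(0,1]$, then $\mu_*\to\mu_{\mathrm N}$ weakly as $\eta\to+0$. For all sufficiently small $\eta$, the state $\mu_*$ is stable if $\alpha<(1+a)/2$ and unstable if $\alpha>(1+a)/2$.*

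Part (a) adapts the known Lyapunov argument for negative semidefinite games [1,2] and is included for comparison. By (b), every $\alpha>1/2$ is unstable for suitable $a$ and $\eta$. The bound in **Proposition 2**(a) is therefore sharp for each $\kappa>0$.

The next result describes what solutions do instead of converging. It applies to the uniform initial distribution used in [3].

***Proposition 4***

*Consider (6) with $0<a<1/2$ and $b=0$, and let $\kappa\in(0,1]$. There is $\alpha_0<1$ such that, for each $\alpha\in(\alpha_0,1)$, there are $C,\eta_0>0$ with the following property. Let $\eta<\eta_0$ and $\Lambda=\ln(1/\eta)$. Every solution whose initial density is bounded by $\eta^{-1/2}$ satisfies*

$$\limsup_{T\to\infty}\frac1T\int_0^T\mu\left(t,[0,1-\Lambda^{-2}]\right)\mathrm dt\le C\,\frac{\ln\Lambda}{\Lambda},\tag{8}$$

*and yet every time interval of length $C\Lambda$ contains a time at which*

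$$\mu(t,[0,2/3])\ge a/8.\tag{9}$$

For small $\eta$, none of these solutions converges. Their long-run averages tend to $\delta_1$ as $\eta\to+0$, so the average effort tends to 1. The mean effort in the stationary state tends to $\alpha-a/3$ instead.

The proof follows a simple mechanism. Near $x=1$, the best-ranked participants earn a positive utility, and the logit weight there is of order $\eta^{-1/\kappa}$. This region attracts almost everybody, including the many who end up earning a negative utility. It narrows only at a bounded exponential rate, so low efforts become competitive again only after a time of order $\Lambda$. Once more than the fraction $\beta$ has returned to low efforts, those participants begin to outbid each other, and a new escalation starts.

We add a remark on the omitted term. For fixed $\eta$ and $\ell>0$, uniqueness of the stationary state persists for sufficiently small $b>0$. So do its local exponential stability and its instability in **Propositions 2**(a) and **3**(b). This is shown at the end of the proof of **Proposition 1**.

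## 4 Conclusion

For rank-dependent awards, stationarity of the rational logit dynamic is locally justified when at most half of the participants are awarded. Above one half it can fail, even in a game where the classical logit dynamic converges. In the regime of **Proposition 4**, the stationary state does not even describe the time average.

We have not proved global convergence for $\alpha\le1/2$, or exact periodicity of the oscillations. We also do not know the smallest admissible $\alpha_0$. Interaction terms that are not small, such as the value $b=0.23$ fitted in [3], remain to be treated.

## Appendix

### *Proof of Proposition 1*

A stationary state is a solution of $F'=\zeta w(x,F)$, $F(0)=0$, with $\zeta>0$ chosen so that $F(1)=1$. By the comparison principle, $F(1)$ is a continuous and strictly increasing function of $\zeta$ with range $(0,\infty)$. This proves existence and uniqueness.

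Let $\mathcal X=\{v\in C(\Omega):v(0)=v(1)=0\}$ with the supremum norm, and let $\Gamma$ be the map $F\mapsto G$. We have $\partial_r\ln w=g'/\sigma$ at $\mu_*$. Write $\Gamma(F_*+v)=F_*+Kv+R(v)$, where

$$Kv(x)=\int_0^xv\,\mathrm dH-F_*(x)\int_0^1v\,\mathrm dH.$$

Since $F_*$ is strictly increasing, it meets the discontinuities of $g'$ at only finitely many points. By dominated convergence, the Lipschitz constant of $R$ on a ball centered at $0$ tends to zero with the radius.

The operator $K$ is compact on $\mathcal X$. For $v\in\mathcal X$, the equation $v=sKv$ is equivalent to $v'=sH'v-Cf_*$ for some constant $C$, that is,

$$v(x)=-Ce^{sH(x)}\int_0^xe^{-sH}\,\mathrm d\mu_*.$$

A nonzero solution with $v(1)=0$ exists exactly when $E(s)=0$. The spectrum of $K-I$ is therefore

$$\{-1\}\cup\{s^{-1}-1:E(s)=0\}.$$

If no zero has $\operatorname{Re}s>0$, the spectrum has real part at most $-1$. Linearized stability gives local decay of $F-F_*$ in $\mathcal X$ at any rate below 1. Duhamel's formula for $f$ transfers this decay to the variational norm.

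If a zero has $\operatorname{Re}s>|s|^2$, there is an eigenvalue with positive real part. Split $\mathcal X=\mathcal X_u\oplus\mathcal X_c$, where the finite-dimensional space $\mathcal X_u$ corresponds to all such eigenvalues. In a suitable norm, $e^{K-I}$ expands $\mathcal X_u$ by at least $r_2$ and has norm at most $r_1$ on $\mathcal X_c$, with $1<r_1<r_2$. On a small closed ball around $F_*$, the time-one map is a small Lipschitz perturbation of this linear map. Hence, as long as two orbits remain in the ball, a difference in the cone $|v_u|\ge|v_c|$ stays in that cone and grows geometrically.

Let $\mathfrak A=\{f\in L^\infty:\int f=1\}$, and let $W\subset\mathfrak A$ be the closed set of data whose time-one orbits never leave the ball. No two elements of $W$ differ by the derivative of a nonzero element of $\mathcal X_u$. These derivatives are bounded, so $W$ is nowhere dense.

A solution starting in $\mathfrak D$ has uniformly bounded densities. If it converges weakly, then $F$ converges uniformly, necessarily to $F_*$, and the solution lies in $W$ at some integer time. The flow on $\mathfrak A$ consists of homeomorphisms, and $\mathfrak D$ is open in $\mathfrak A$. Such initial data are therefore meagre in $\mathfrak D$. □

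For the remark on $b>0$, write the integral in (6) as $(1-x)^\ell-\int F(y)\,\partial_y|x-y|^\ell\,\mathrm dy$, with $F$ truncated to $[0,1]$. The resulting change in $\Gamma$ has size and Lipschitz constant $O(b)$. By compactness, all stationary states approach $F_*$ as $b\to0$. Since $E(1)>0$, the operator $I-K$ is invertible, and the contraction principle gives exactly one of them. The two arguments above use only that the vector field is locally a small Lipschitz perturbation of $K-I$, so they still apply.

### *Proof of Proposition 3*

**(a)** Let $V=\int f\ln(f/G_x)\,\mathrm dx$, and let $F(t,q)=\beta$. We have $G_x=e^{U/\eta}/Z$, $G_x-f=\partial_xF_t$, and $F_t(t,1)=0$. Hence

$$V'=-\int(f-G_x)\ln\frac f{G_x}\,\mathrm dx+\frac1\eta\int_q^1F_t\,\partial_xF_t\,\mathrm dx\le-V-\frac{F_t(t,q)^2}{2\eta}.$$

By Pinsker's inequality, $\|f-G_x\|_{L^1}\to0$. The functions $F(t,\cdot)$ are uniformly Lipschitz continuous, and all their limit points are stationary. Uniqueness gives $F\to F_*$, and then $f\to f_*$ in $L^1$.

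**(b)** All quantities below refer to $\mu_*$, and $\eta$ is small. Put $p=1/\kappa\ge1$ and let $F_*(q)=\beta$.

*Step 1: the stationary state.* Since $e_\kappa(-z)\asymp(1+z)^{-p}$ for $z\ge0$, we have $Z_0\asymp\sqrt\eta$. On $[q,1]$,

$$U'=D:=f-2ax,\qquad\sigma f'=fD.\tag{10}$$

At a zero of $D$ we have $D'=-2a$. Thus $D$ has at most one zero, where it passes from positive to negative.

We have $\beta Z=\int_0^qe_\kappa(-ax^2/\eta)\,\mathrm dx\le Z_0$. If $q<\sqrt\eta$, then $f(q)$ is at least of order $\eta^{-1/2}$, and $f$ increases on $[q,1]$ by (10). This contradicts $\int f=1$. Hence $q\ge\sqrt\eta$ and $Z\asymp\sqrt\eta$, which gives $f(q)\le C\eta^{p-1/2}q^{-2p}$.

If $D(q)\le0$, then $f$ decreases on $[q,1]$, so $\alpha\le f(q)\le2aq$. This contradicts the last bound. Therefore $2aq<f(q)$, and the same bound yields $q\to0$.

Set $\tau=\eta Z^{-\kappa}/2\asymp\eta^{1-\kappa/2}$. Inverting $Zf=e_\kappa(U/\eta)$ gives

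$$\kappa U=\tau\left(Z^{2\kappa}f^\kappa-f^{-\kappa}\right),\qquad\sigma=\tau\left(Z^{2\kappa}f^\kappa+f^{-\kappa}\right).\tag{11}$$

We now choose a point $r\in[q,1]$, using $U(q)=-aq^2$.

- Suppose that $D(x_1)=0$. On $[q,1]$ we then have $\alpha\le\max f=f(x_1)\le2a$, so $U<0$. Let $r$ be the largest point with $f(r)\ge\sqrt\tau$. By (11), $\int_q^r|D|\le aq^2+|U(r)|\to0$, and $f\le\sqrt\tau$ on $(r,1]$. Hence $ar^2\to\alpha$.
- Suppose that $D>0$ throughout, so that $f$ increases and $a(1-q^2)\le\alpha$. Let $r$ be the largest point with $f(r)\le1/Z$. Then $1-r\le Z$ and $U(r)\le0$, so $\int_q^r|D|\le aq^2$.

In either case, $r\to x_*$ and $\int_q^r|f-2ax|\,\mathrm dx\to0$. Moreover, $f\to2ax\,\mathbb I_{(0,x_*)}$ in measure, and $\mu_*\to\mu_{\mathrm N}$ weakly.

*Step 2: the limit of $E$.* Let $Y=\tau H$, so that $Y=0$ on $[0,q]$ and $Y'=f/(Z^{2\kappa}f^\kappa+f^{-\kappa})$ on $(q,1)$. This derivative is uniformly bounded where $f\le4a$. The set $\{x>q:f>4a\}$ is an interval, on which $H'=f/\sigma\le2f'/f$ by (10). Since $f\le C\eta^{-p-1/2}$, that interval contributes $O(\tau\ln(1/\eta))=o(1)$ to $\int Y'$. Therefore

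$$Y'\to(2ax)^{1+\kappa}\,\mathbb I_{(0,x_*)}\quad\text{in }L^1.\tag{12}$$

Let $Y_1>0$ be the limit of $Y(1)$. Then $Y/Y_1\to\min\{x/x_*,1\}^{2+\kappa}$ uniformly. Consequently, $E_\eta(z):=E(\tau z/Y_1)$ converges locally uniformly on $\mathbb C$ to

$$E_0(z)=\beta+\gamma_0\int_0^1\rho y^{\rho-1}e^{-zy}\,\mathrm dy+\gamma_1e^{-z},$$

where $\rho=2/(2+\kappa)<1$, $\gamma_0=\min\{a,\alpha\}$, and $\gamma_1=(\alpha-a)_+$. Note that $\gamma_1-\beta$ has the sign of $\alpha-(1+a)/2$.

*Step 3: instability.* Let $\gamma_1>\beta$. As the integer $N$ tends to infinity, $E_0(z+2\pi iN)\to\beta+\gamma_1e^{-z}$ locally uniformly. This limit vanishes at $\ln(\gamma_1/\beta)+i\pi$. Two applications of Hurwitz's theorem give zeros $z_\eta$ of $E_\eta$ that converge to a point with positive real part. Since $\tau\to0$, the zero $s=\tau z_\eta/Y_1$ of $E$ satisfies $\operatorname{Re}s>|s|^2$.

*Step 4: stability.* Let $\gamma_1<\beta$. The function $\rho(y^{\rho-1}-1)_+$ is integrable, nonincreasing, and convex on $(0,\infty)$. Its sine and cosine transforms are therefore nonnegative, a classical tool for locating zeros [12]. For $u>0$ it follows that

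$$A:=\int_0^1\rho y^{\rho-1}\cos uy\,\mathrm dy\ge\rho\frac{\sin u}u,\qquad B:=\int_0^1\rho y^{\rho-1}\sin uy\,\mathrm dy\ge\rho\frac{1-\cos u}u.$$

Suppose that $E_0(iu)=0$, that is,

$$\beta+\gamma_1\cos u+\gamma_0A=0,\qquad\gamma_1\sin u+\gamma_0B=0.$$

The first equation forces $A<0$, and hence $\sin u<0$. The second gives $\gamma_0\rho(1-\cos u)/u\le\gamma_1|\sin u|$, which is equivalent to $\gamma_0\rho|\sin u|/u\le\gamma_1(1+\cos u)$. The left-hand side of the first equation is then at least $\beta-\gamma_1>0$, a contradiction.

Thus $E_0$ has no zero on the imaginary axis, and this remains true as $\gamma_0$ decreases to 0 with $\beta$ and $\gamma_1$ fixed. Along this deformation there are no zeros of large modulus in $\operatorname{Re}z\ge0$, and at its end there are none at all in that half-plane. By the argument principle, $E_0$ has no zero in $\operatorname{Re}z\ge0$.

It remains to exclude large zeros of $E_\eta$. For $\chi\in C_c^\infty(0,x_*)$ and $\operatorname{Re}z\ge0$, integrating $\chi Y'e^{-zY/Y_1}$ by parts gives

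$$|E_\eta(z)|\ge\beta-\mu_*((r,1])-\left\|f\,\mathbb I_{(q,r)}-\chi Y'\right\|_{L^1}-\frac{Y_1\|\chi'\|_{L^1}}{|z|}.$$

We have $\mu_*((r,1])\to\gamma_1$. By (12), we can fix $\chi$, approximating $(2ax)^{-\kappa}$, so that the third term is eventually less than $(\beta-\gamma_1)/2$. Hence all zeros in $\operatorname{Re}z\ge0$ lie in a fixed compact set, where they are excluded by $E_\eta\to E_0$. **Proposition 1** completes the proof. □

### *Proof of Proposition 4*

Below, $c$ and $C$ denote positive constants that depend **only on $a$ and $\kappa$**. We first choose $\beta$ small in terms of $a$ and $\kappa$, and then $\eta$ small in terms of all three. In particular, $\beta\le a/16$ and $\beta\le\delta:=(1-2a)/8$. The symbol $o(\cdot)$ refers to $\eta\to+0$, uniformly in time.

Put $p=1/\kappa$. Multiplying $w$, $Z$, and $Z_0$ by $(\eta/2\kappa)^p$ does not change the dynamic, and gives

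$$w=\omega(U),\qquad\omega(v)=\left(\frac{v+\sqrt{v^2+\eta^2/\kappa^2}}2\right)^p.$$

We have $\omega(v)\ge v_+^p$ and $\omega(sv)\ge s^p\omega(v)$ for $s\in[0,1]$. Since $U\le\alpha<1$, we also have $w\le1$. Set $\varepsilon=\Lambda^{-2}$. From $\omega(-v)\le(\eta^2/(4\kappa^2v))^p$ for $v>0$, we obtain

$$Z_0\asymp\eta^{p+1/2},\qquad\omega(-\varepsilon)=o(Z_0).\tag{13}$$

Thus the set $\{U\le-\varepsilon\}$ always has $\mathrm dG$-measure $o(1)$, and $\nu\to\delta_0$ weakly.

Define

$$y=1-\varepsilon,\qquad m=F(t,y),\qquad j=G(t,y),\qquad Z_R=\int_y^1w\,\mathrm dx=(1-j)Z,\qquad z_*=Z_0/\beta.$$

Then $m'=j-m$ and $|m'|\le1$. Whenever $m\le\beta$, we have $j\le\theta$.

**Step 1: basic estimates.** Let

$$\psi=\int_0^{F(t,x)}w(x,r)\,\mathrm dr,\qquad S=\int_0^1\psi\,\mathrm dx,\qquad L=\int_0^y\psi\,\mathrm dx.$$

Since $\psi\le w$, we have $L\le S\le Z$ and $S\le L+Z_R$. Also,

$$\psi\ge\int_0^{U_+}\omega(v)\,\mathrm dv\ge\frac{U_+w}{p+1}\ge\frac{U_+^{p+1}}{p+1}.\tag{14}$$

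From $\partial_t\psi=w(G-F)$ and $w\,\mathrm dx=Z\,\mathrm dG$, we get $S'=\int w\,(\frac12-F)\,\mathrm dx$ and

$$L'\ge Zj\,(j/2-m)\ge Z\left(j^2/4-m^2\right).\tag{15}$$

Where $F\ge\frac12-\delta$, we have $U\ge2\delta$, and hence $w\le C\psi$ by (14). Therefore

$$S'\ge\delta Z-CS.\tag{16}$$

It follows that $S(s)\le CS(t)\le CZ(t)$ for $0\le t-s\le3$, and that $\int_{t-1}^tZ\le CZ(t)$ for $t\ge1$. By the Cauchy–Schwarz inequality, $n(t)\ge c\,\theta(t)$ for $t\ge1$.

If $n(t)\ge2\beta$, then (4) gives $F\ge3\beta/2$, and hence $U\ge\beta/4$, on $[\sqrt\beta/4,\sqrt\beta/2]$. In that case $\theta(t)=o(1)$. In both cases,

$$\theta(t)\le C\beta,\quad\text{that is,}\quad Z(t)\ge cz_*\qquad(t\ge1).\tag{17}$$

We also need the bound

$$L\le2\beta^2z_*+2\varepsilon Z\qquad\text{if }m\le a/4\text{ and }S<\eta.\tag{18}$$

To prove it, suppose that $U(x)=u>0$ at some $x\le y$. Then $x\le1/2$ and $u\le1/8$. Since $2a<1$, we have $U(x+s)\ge u-s$, so (14) gives $S\ge cu^{p+2}$. Hence $U\le\varepsilon$ on $[0,y]$. On this interval,

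$$\psi\le\beta w(x,0)+\int_{-ax^2}^U\omega(v)\,\mathrm dv\le\beta w(x,0)+\omega(-\varepsilon)+2\varepsilon w.$$

Integration and (13) give (18).

**Step 2: a barrier lemma.** The following lemma halves the distance between a quantile and the maximal effort.

***Lemma.*** *Let $I$ be a compact time interval with left endpoint $s_0$. Let $\xi,\lambda\in(0,1]$, $\vartheta\ge\xi/2$, and $h\in C^1(I)$ with $h\ge\beta$. Assume that*

*(A) $F(s_0,1-\xi)<h(s_0)$;*

*(B) $F(t,1-\xi/4)<h(t)+\vartheta$ for $t\in I$;*

*(C) $G(t,x)\le h(t)+h'(t)-2\lambda$ whenever $t\in I$ and $F(t,x)\le h(t)$.*

*Then $F(t,x)<h(t)$ for all $t\in I$ and $0\le x\le1-2\xi$. Moreover, $F(t,1-\xi/2)<h(t)$ for all $t\in I$ with $t\ge s_0+8\vartheta/\lambda^2$.*

*Proof.* Put $\Delta=\lambda\xi/4$ and $M=\vartheta/\Delta\ge2/\lambda$, and define

$$X(t)=\min\left\{1-\xi-\Delta+\frac{\lambda(t-s_0)}{2M},\ 1-\frac\xi2\right\},\qquad B(t,x)=h(t)+M\,(x-X(t))_+.$$

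The point $X$ starts to the right of $1-2\xi$ and reaches $1-\xi/2$ within time $8\vartheta/\lambda^2$. It therefore suffices to show that $F<B$ for $0\le x\le X(t)+\Delta$.

This inequality holds initially by (A), and at the right endpoint by (B). At a first contact point $(t,x)$ we would have $\partial_tF\ge h'-\lambda/2$. If $x\le X(t)$, then (C) gives $\partial_tF\le h'-2\lambda$, a contradiction.

Otherwise let $x_0=\max\{X(t),0\}$, so that $F(t,x_0)\le h$. For $0\le s\le x-x_0$ we have $F(t,x-s)\le F(t,x)-Ms$, and the right-hand side is at least $\beta$. Also, $x+s/\lambda\le1$. Since $2a<1$,

$$U(x-s)\le U(x)-(M-1)s\le U(x)-s/\lambda\le U(x+s/\lambda).$$

Hence $\int_{x_0}^xw\le\lambda\int_x^1w$, and so $G(t,x)\le G(t,x_0)+\lambda\le h+h'-\lambda$. As $F(t,x)\ge h$, we get $\partial_tF\le h'-\lambda$, again a contradiction. □

**Step 3: escalation.** Call $t_0$ a *launch time* if $S(t_0)\ge\eta$. Time 0 is a launch time by (14), because initially $F\ge3/4$ and $U\ge1/4$ on $[1-\sqrt\eta/4,1]$.

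Let $t_0$ be any launch time. By (16), $Z(t)\ge\eta e^{-C(t-t_0)}$ for $t\ge t_0$. By (13), it follows that $\theta\le\beta/2$ on $[t_0,t_0+c\Lambda]$.

On this interval, apply the lemma successively with $\xi=1,\frac12,\frac14,\dots$, and with $h=\beta$, $\vartheta=1$, and $\lambda=\beta/4$. Condition (C) holds because $F(t,x)\le\beta$ implies $G(t,x)\le\theta$. After $\lceil\log_2(1/\varepsilon)\rceil$ applications we obtain

$$m<\beta\quad\text{on }[t_1,t_0+c\Lambda],\qquad t_1=t_0+C\beta^{-2}\ln\Lambda.$$

Let $t_2\in(t_0+c\Lambda,\infty]$ be the first time after $t_1$ at which $m=\beta$.

**Step 4: the weight near the maximal effort decays.** We claim that, if $t_1+3\le t\le t_2$, $t\le t'<\infty$, and $m\le a/4$ on $[t,t']$, then

$$Z_R(t')\le Ce^{-c(t'-t)}Z(t)+o(Z_0).\tag{19}$$

First work on $[t-3,t]$, with the constant $h=\beta+a-2\varepsilon$. On this interval $m\le\beta<h$, and $j\le C\beta$ by (17). At points of $[y,1]$ where $F\le h$, we have $U\le-\varepsilon$. Hence (C) holds with $\lambda=a/4$.

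On $[1-\xi/4,1]$ we have $U\ge F(\cdot\,,1-\xi/4)-\beta-a$. By (14) and $S\le CZ(t)$, condition (B) therefore holds for $\xi\le\varepsilon$ with

$$\vartheta=3\varepsilon+C\left(Z(t)/\xi\right)^{1/(p+1)}.$$

Apply the lemma with $\xi=\varepsilon,\varepsilon/2,\dots$ as long as $\xi\ge C_0Z(t)$. There are at most $C\Lambda$ applications, since $Z\ge Z_0$. Summing a geometric series bounds their total duration by $C(\varepsilon\Lambda+C_0^{-1/(p+1)})$. This is at most 1 for a suitable $C_0=C_0(a,\kappa)$.

We obtain $\xi_*\le\min\{\varepsilon,C_0Z(t)\}$ such that $F(\cdot\,,1-\xi_*)<h$ on $[t-2,t]$. If no application was needed, we take $\xi_*=\varepsilon$. During $[t-2,t]$, the interval $(y,1-\xi_*]$ has $\mathrm dG$-measure $o(1)$. Therefore

$$F(t,1-\xi_*)-m(t)\le e^{-2}(a+\beta)+o(1)<a/4.$$

Now work on $[t,t']$, with the time-dependent level $h=m+a/4\le a/2$. The last inequality is (A) for $\xi=\xi_*$. We have $h+h'=j+a/4$, while $F\le h$ implies $G\le j+o(1)$. Thus the lemma applies with $\lambda=a/16$, $\vartheta=1$, and $\xi=\xi_*,\xi_*/2,\dots$, and each application takes a fixed time.

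At time $t'$, we therefore have $F<a/2$ except within distance $C\xi_*e^{-c(t'-t)}$ of 1. Outside that neighborhood, $U\le-\varepsilon$ on $[y,1]$. Since $w\le1$, this proves (19).

For $t'\le t_2$ we have $cz_*\le Z(t')\le\beta z_*+Z_R(t')$. Since $\beta$ is small, (19) implies

$$Z(t)\ge cz_*e^{c(t'-t)}\qquad(t_1+3\le t\le t'\le t_2).$$

As $Z\le1$, it follows that $t_2\le t_0+C\Lambda$. It also follows that $\theta(t)\le Ce^{-c(t_2-t)}$ on $[t_1+3,t_2]$. Integrating $m'\le\theta-m$ on this interval gives

$$\int_{t_0}^{t_2}m\,\mathrm dt\le C\beta^{-2}\ln\Lambda.\tag{20}$$

**Step 5: the next launch.** At $t_2$ we have $m'\ge0$, so $\theta\ge j\ge\beta$, and hence $Z(t_2)\le z_*$. Let $t_3$ be the first later time at which $m=a/4$. By (17) and (19), there are constants $C_1\ge1$ and $T_1$, depending only on $a$ and $\kappa$, such that

$$Z_R\le C_1z_*\ \text{ on }[t_2,t_3],\qquad j\ge1/2\ \text{ on }[t_2+T_1,t_3].$$

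On the second interval $m'\ge3/8$. Hence $t_3\le t_2+T_1+1$.

We have $L(t_2)\le\beta^2z_*$. Let $t_4$ be the first time in $[t_2,t_3]$ at which $L=2C_1z_*$, and let $t_4=t_3$ if there is none. On $[t_2,t_4]$ we have $S\le3C_1z_*<\eta$, so (16) gives

$$\int_{t_2}^{t_4}Z\,\mathrm dt\le Cz_*.\tag{21}$$

For $s\in[t_2,t_4]$, we use $m(s)\le\beta+\int_{t_2}^sj$ together with (17), and then (15) and (18). This gives

$$m(s)^2\le2\beta^2+\frac C{z_*}\int_{t_2}^sZj^2\le C\beta^2+C\varepsilon\frac{Z(s)}{z_*}+C\int_{t_2}^s\frac Z{z_*}m^2.$$

By (21), each subinterval of length $\sqrt\varepsilon$ contains a time $s$ with $Z(s)\le Cz_*/\sqrt\varepsilon$. Since $|m'|\le1$, we conclude that

$$m(t)^2\le C\left(\beta^2+\sqrt\varepsilon\right)+C\int_{t_2}^t\frac Z{z_*}m^2\qquad(t_2\le t\le t_4).$$

Gronwall's lemma and (21) give $m(t_4)\le C\beta\le a/8$. Here it matters that $C$ does not depend on $\beta$. Consequently, $t_3-t_4\ge a/8$ and $L(t_4)=2C_1z_*$.

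Whenever $L\ge2C_1z_*$ on $[t_4,t_3]$, we have $Z\ge2Z_R$, so $j\ge1/2$. Then (15) gives $L'\ge Z/16$. Hence $L\ge2C_1z_*$ and $L'\ge Z/16$ throughout $[t_4,t_3]$.

Suppose that this interval contains no launch time. Then (18) gives $Z\ge L/(4\varepsilon)$ on it, and therefore

$$L(t_3)\ge z_*\exp\left(a\Lambda^2/512\right)>1.$$

This contradicts $L\le Z\le1$. Thus there is a launch time $t_0'\in[t_2,t_3]$.

**Step 6: conclusion.** We have shown that $c\Lambda\le t_0'-t_0\le C\Lambda$. By (20), also $\int_{t_0}^{t_0'}m\,\mathrm dt\le C\beta^{-2}\ln\Lambda$. Iterating from the launch time 0 proves (8).

During $[t_2,t_3]$ we have $U\le a/4-4a/9\le-\varepsilon$ on $(2/3,y]$. The mass of this interval therefore remains at most $\beta+o(1)$, and

$$\mu(t_3,[0,2/3])\ge a/4-\beta-o(1)\ge a/8.$$

Such a time $t_3$ occurs within $C\Lambda$ after every launch time. This proves (9). □
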